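\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\re}{Re}

\title{The Optimal Loss of VCG Redistribution\\ for a Public Project Is $\Theta(1/\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An efficient, strategyproof mechanism that never runs a deficit must sometimes discard money when deciding whether to build a public project. We determine how much: with $n$ agents, the best such mechanism loses a $\Theta(1/\log n)$ fraction of the first-best welfare in the worst case. The upper bound proves, with no restriction on valuations, the conjecture that the optimal efficiency ratio tends to $1$. The best previous unconditional guarantee known to us tends to $1/2$. The lower bound refutes the conjecture of Naroditskiy et al.\ (2012) on the exact ratio, which predicts a loss of $O(1/\sqrt n)$. We also observe that redistribution has the same variable-assignment structure as transductive learning, so that the optimal loss is determined exactly by finite sets of valuations. We show that $O(\log n)$ valuations suffice to witness its order, and that $\Omega(\log n/\log\log n)$ are necessary.
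\end{abstract}

\section{Introduction}

Impossibility theorems in mechanism design leave behind quantitative questions. A central example is that efficient, strategyproof mechanisms generally cannot balance their budgets \citep{GL79,Walker80}. If no outside subsidy is available, some of the agents' money must be thrown away, and one would like to know how little. When $n$ agents compete for a single item, the fraction of welfare lost can be made exponentially small in $n$ \citep{GC09,Moulin09}.

We answer this question for the public project problem. In the formulation of \citet{NGDPJ12}, a project costs $1$, and a \emph{VCG redistribution mechanism} proceeds as follows:
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] Each agent $j$ reports her value $\theta_j\in[0,1]$ for the project.
\item[2.] If $\sum_j\theta_j\ge1$, the project is built and agent $j$ obtains value $\theta_j$. Otherwise she keeps her share $1/n$ of the cost.
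\item[3.] Agent $j$ is paid the total value obtained by the other agents.
\item[4.] Agent $j$ is charged an amount $h_j(\theta_{-j})$ that depends only on the other reports.
\end{itemize}
These are the mechanisms of \citet{Groves73}, and up to tie-breaking they are the only efficient, strategyproof ones \citep{Holmstrom79}. The first-best welfare is $S(\theta)=\max\{\sum_j\theta_j,1\}$, and Step 3 pays out $(n-1)S(\theta)$. The charges must cover this amount, and any excess is discarded. The designer thus seeks the least $\lambda$ for which some functions $h_j$ satisfy
\begin{equation}\label{eq:main}
(n-1)\,S(\theta)\ \le\ \sum_{j=1}^n h_j(\theta_{-j})\ \le\ (n-1+\lambda)\,S(\theta)
\end{equation}
at every profile $\theta$. We denote this \emph{optimal loss} by $\lambda_n$. The quantity $1-\lambda_n$ is known as the optimal worst-case efficiency ratio. As in earlier work on this problem, no participation constraint is imposed.

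\citet{NGDPJ12} bounded the ratio by considering only the two valuations $0$ and $1/\lfloor n/2\rfloor$, and conjectured that their bound is tight. They proved this for $n=3$, and \citet{Guo24} confirmed it computationally for $n=4,5$. A weaker conjecture is that $\lambda_n\to0$. \citet{Guo19} proved the corresponding statement for valuations that are rationals with bounded denominators. To our knowledge, both conjectures have remained open.

\subsection{Contributions}

We prove the weaker conjecture and refute the stronger one. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for all $n\ge100$,
\[
\frac1{40\ln n}\ \le\ \lambda_n\ \le\ \frac{2}{\ln n-\ln\ln n-2}.
\]
The upper bound is achieved by an explicit anonymous mechanism (Corollary~\ref{cor:explicit}). The lower bound exceeds the conjectured loss for every $n\ge3\cdot10^5$ (Corollary~\ref{cor:false}). We have not optimized the constants, and the bounds are informative only for large $n$. They also transfer to the classical model with net valuations in $[-1,1]$, where the least possible worst-case budget imbalance is $\Theta(n/\log n)$.

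Our problem resembles one in the work of \citet{ADDST24} on transductive learning. They describe a learner as an assignment of variables, one for each labeling with a single entry hidden. Each complete labeling constrains the $n$ variables obtained by hiding its entries. They prove that such a system is solvable whenever its finite projections are. The system \eqref{eq:main} has the same incidence structure, with valuations in place of labels. In Theorem~\ref{thm:compact} we use their result to show that $\lambda_n$ is attained, equals the supremum of the losses of finite projections, and is characterized by finitely supported dual certificates.

The conjecture of Naroditskiy et al.\ then says that one particular two-valued projection is the hardest. To compare all projections, we test their certificates one frequency at a time. A uniformly random agent sees the total $\sum_j\theta_j$ minus her own valuation, which acts as noise. She can estimate the distribution of that noise from the other reports, and deconvolve. This succeeds except at frequencies where the empirical characteristic function is nearly zero, and nonnegativity of the valuations limits how many such frequencies there can be. Binomially distributed valuations show that the remaining loss is unavoidable. Theorem~\ref{thm:small} adds that no bounded number of valuations could have given the correct order.

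\subsection{Related Work}

For unrestricted valuations, \citet{Guo16} obtained an asymptotic efficiency ratio of $0.102$, and \citet{Guo19} improved this to $(n+1)/(2n)$. Our guarantee is stronger for $n\ge4000$. Automated design has produced good mechanisms for small numbers of agents \citep{GS17,Guo24}. A separate literature studies expected rather than worst-case surplus, with valuations drawn independently from a fixed distribution; see \citet{Rob82}.

Several of our tools have precedents. Alternating sums over a cube of profiles are the classical obstruction to budget balance \citep{Walker80}, and they are the simplest of our certificates. Finitely supported dual objects also appear in the theory of approximation by functions of fewer variables \citep{Golomb59}. Regularized division by an estimated characteristic function is used in statistical deconvolution \citep{Neumann97}, where logarithmic lower bounds come from hiding an oscillating signal under smooth noise \citep{CH88}. In our setting the noise distribution is chosen adversarially, and the guarantee must hold at every profile.

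\section{Preliminaries}

\subsection{Notation}

Throughout, $n\ge2$. For a profile $\theta\in[0,1]^n$, we write $\theta_{-j}$ for the reports of all agents but $j$. We set $s=\sum_j\theta_j$ and $s_{-j}=s-\theta_j$, so that
\begin{equation}\label{eq:S}
S=\tfrac12\big(1+s+|s-1|\big).
\end{equation}
We write $t_+=\max\{t,0\}$ and $\ii=\sqrt{-1}$. For a finitely supported function $\mu$ on profiles, $\ip\mu f=\sum_\theta\mu(\theta)f(\theta)$, and $|\mu|$ is its pointwise absolute value.

\subsection{Redistribution}

Let $X\subseteq[0,1]$ be a non-empty set of permitted valuations.

\begin{definition}
A \defn{leave-one-out sum} on $X^n$ is a function of the form $H(\theta)=\sum_jh_j(\theta_{-j})$. We say that $X$ \defn{admits loss $\lambda$} if some leave-one-out sum satisfies \eqref{eq:main} on $X^n$. The infimum of such $\lambda\ge0$ is denoted $\lambda_n(X)$, and $\lambda_n=\lambda_n([0,1])$.
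\end{definition}

We place no symmetry or regularity condition on the $h_j$. When $X$ is finite, we call the problem on $X^n$ a \defn{finite projection}. It is convenient to rewrite \eqref{eq:main} as
\begin{equation}\label{eq:centered}
|H-cS|\le\tfrac\lambda2S,\qquad\text{where } c=n-1+\tfrac\lambda2.
\end{equation}

\begin{definition}
A \defn{certificate} on $X$ is a finitely supported function $\mu:X^n\to\R$ such that $\sum_{\theta_j\in X}\mu(\theta)=0$ for every $j$ and every fixed $\theta_{-j}$.
\end{definition}

Equivalently, $\ip\mu H=0$ for every leave-one-out sum $H$, real or complex. In particular $\ip\mu1=\ip\mu s=0$.

\section{The Loss of Redistribution}

In Section~\ref{sec:compact} we reduce the problem to finite certificates. Section~\ref{sec:upper} bounds the strength of every certificate, and Section~\ref{sec:lower} gives one that meets this bound up to a constant. In Section~\ref{sec:net} we transfer both results to the model with net valuations.

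\subsection{Compactness and Certificates}\label{sec:compact}

We use the following special case of the variable-assignment theorem of Asilis et al.

\begin{theorem}[{\citealp[Theorem 3.3]{ADDST24}}]\label{thm:asilis}
Consider a family of variables, each ranging over a non-empty compact metric space, and a family of continuous nonnegative functions, each involving finitely many of the variables. Let $\epsilon>0$. If every finite subfamily of the functions can be held at or below $\epsilon$ by some assignment, then so can the whole family.
\end{theorem}

The theorem does not apply to \eqref{eq:main} as it stands, because arbitrarily large charges can cancel one another. A normalization removes this difficulty.

\begin{theorem}\label{thm:compact}
For non-empty $X\subseteq[0,1]$ and $\lambda\ge0$, the following are equivalent:
\begin{itemize}
\setlength\itemsep{0em}
\item[1.] $X$ admits loss $\lambda$.
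\item[2.] Every non-empty finite subset of $X$ admits loss $\lambda$.
\item[3.] Every certificate $\mu$ on $X$ satisfies $\big(2(n-1)+\lambda\big)\,|\ip\mu S|\le\lambda\,\ip{|\mu|}S$.
\end{itemize}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(3)$. If $H$ satisfies \eqref{eq:centered}, then $c|\ip\mu S|=|\ip\mu{cS-H}|\le\frac\lambda2\ip{|\mu|}S$.

$(3)\Rightarrow(2)$. Suppose a finite $Y\subseteq X$ does not admit loss $\lambda$. In $\R^{Y^n}$, the compact box $\{f:|f-cS|\le\frac\lambda2S\}$ is then disjoint from the subspace of leave-one-out sums. By strict separation, some $\mu$ orthogonal to that subspace is positive on the box. This $\mu$ is a certificate, and its minimum on the box is $c\ip\mu S-\frac\lambda2\ip{|\mu|}S>0$, contradicting (3).

$(2)\Rightarrow(1)$. Fix $a\in X$ and put $M=n(n-1+\lambda)$. Let $Y\subseteq X$ be finite with $a\in Y$, and let $H=\sum_jh_j$ satisfy \eqref{eq:main} on $Y^n$, so that $|H|\le M$. Let $Z_j$ be the operator that evaluates a function after replacing coordinate $j$ by $a$. These operators commute and $I-Z_j$ annihilates $h_j$, so $\prod_j(I-Z_j)H=0$. Telescoping gives
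\[
H=\sum_{j=1}^n Z_j\prod_{l<j}(I-Z_l)H.
\]
The $j$th summand does not depend on $\theta_j$ and is at most $2^nM$ in absolute value. Thus every finite projection has a solution with charges in $[-2^nM,2^nM]$, an interval that does not depend on $Y$.

Now introduce a variable $h_j(\theta_{-j})$ in this interval for each $j$ and each $\theta_{-j}\in X^{n-1}$. For each $\theta\in X^n$, introduce the function
\[
1+\Big|\frac1{S(\theta)}\sum_jh_j(\theta_{-j})-c\Big|,
\]
which is continuous and involves $n$ variables. Any finitely many of these functions come from a single finite projection. Theorem~\ref{thm:asilis} with $\epsilon=1+\lambda/2$ therefore gives (1).
\end{proof}

A nonzero certificate takes both signs, so $\ip{|\mu|}S>|\ip\mu S|$. Solving condition (3) for $\lambda$ yields an exact formula.

\begin{corollary}\label{cor:formula}
If $|X|\ge2$, then $\lambda_n(X)$ is attained by a mechanism, and
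\[
\lambda_n(X)=\sup_{\mu\neq0}\ \frac{2(n-1)\,|\ip\mu S|}{\ip{|\mu|}S-|\ip\mu S|},
\]
where $\mu$ ranges over the certificates on $X$.
\end{corollary}

Let us first evaluate the projection behind the conjecture of \citet{NGDPJ12}.

\begin{proposition}\label{prop:two}
Let $X_0=\{0,1/\lfloor n/2\rfloor\}$. Then $\lambda_n(X_0)\le1/\sqrt{n-1}$.
\end{proposition}

\begin{proof}
Put $k=\lfloor n/2\rfloor$, and let $y$ be the number of nonzero reports, so that $S=1+(y-k)_+/k$. The certificates on $X_0$ are the multiples of $\mu=(-1)^y$. The second forward difference of $(y-k)_+$ is the indicator of $y=k-1$. Taking $n-2$ further differences gives $|\ip\mu S|=\frac1k\binom{n-2}{k-1}$. Moreover,
\[
\ip{|\mu|}S=2^n+\ip{|\mu|}{S-1}\ge2^n+|\ip\mu S|.
\]
As $n-1\le2k$, Corollary~\ref{cor:formula} gives $\lambda_n(X_0)\le2^{-(n-2)}\binom{n-2}{k-1}\le1/\sqrt{n-1}$.
\end{proof}

For $n=3,4,5$, the formula gives $\lambda_n(X_0)=\frac13,\frac13,\frac27$, which are the known optimal losses.

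\subsection{An Upper Bound by Deconvolution}\label{sec:upper}

The nonlinear part of $S$ can be decomposed into frequencies by the identity
\begin{equation}\label{eq:abs}
|t|=\frac1\pi\int_\R\frac{1-\cos\omega t}{\omega^2}\,d\omega.
\end{equation}
We will approximate each $e^{\ii\omega s}$ by a leave-one-out sum. Fix $\eta\in(0,1)$ and define a regularized reciprocal on $\mathbb C$ by
\[
g(z)=\frac{\bar z}{\max\{|z|^2,\eta^2\}}.
\]
This function is continuous, equals $\bar z/\eta^2$ when $|z|\le\eta$, and equals $1/z$ otherwise. It is therefore $\eta^{-2}$-Lipschitz and bounded by $1/\eta$. For a profile $\theta$ and a frequency $\omega\in\R$, put
\[
w_j=e^{-\ii\omega\theta_j},\qquad
\phi=\frac1n\sum_jw_j,\qquad
\phi_j=\frac1{n-1}\sum_{l\ne j}w_l,\qquad
Q=\frac1n\sum_jw_j\,g(\phi_j).
\]
For fixed $\omega$, the function
\begin{equation}\label{eq:loo}
e^{\ii\omega s}\,Q=\frac1n\sum_je^{\ii\omega s_{-j}}g(\phi_j)
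\end{equation}
is a leave-one-out sum. We measure its total error over all frequencies by
\[
\Delta(\theta)=\frac1{2\pi}\int_\R\frac{|1-Q|}{\omega^2}\,d\omega.
\]

\begin{lemma}\label{lem:reduce}
Let $0\le\lambda\le2$. If $\Delta\le\lambda s/(2n)$ on $X^n$, then $X$ admits loss $\lambda$.
\end{lemma}

\begin{proof}
Let $\mu$ be a certificate on $X$. It annihilates $1$, $s$ and the function \eqref{eq:loo}. By \eqref{eq:S} and \eqref{eq:abs},
\[
\ip\mu S=-\frac1{2\pi}\int_\R\frac{\re\,\ip\mu{e^{\ii\omega(s-1)}}}{\omega^2}\,d\omega
=-\frac1{2\pi}\int_\R\frac{\re\,\ip\mu{e^{\ii\omega(s-1)}(1-Q)}}{\omega^2}\,d\omega.
\]
Since $s\le S$, it follows that $|\ip\mu S|\le\ip{|\mu|}\Delta\le\frac\lambda{2n}\ip{|\mu|}S$. As $2(n-1)+\lambda\le2n$, condition (3) of Theorem~\ref{thm:compact} holds.
\end{proof}

Two estimates control $\Delta$. The first says that $Q$ is close to $1$ unless $\phi$ is small.

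\begin{lemma}\label{lem:Q}
Let $q=(n-1)\eta^2$ and $\tau=\eta+\frac2{n-1}$. For every profile and frequency:
\begin{itemize}
\setlength\itemsep{0em}
\item[(a)] $|1-Q|\le1+1/q$.
\item[(b)] If $|\phi|\ge\tau$, then $|1-Q|\le\dfrac{2n}{(n-1)q}\,\ln\dfrac1{|\phi|}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d_j=w_j-\phi$. Then
\[
\sum_jd_j=0,\qquad\frac1n\sum_j|d_j|^2=1-|\phi|^2,\qquad\phi_j=\phi-\frac{d_j}{n-1}.
\]
For (a), the Lipschitz bound and Cauchy--Schwarz give
\[
|Q-\phi\,g(\phi)|\le\frac1n\sum_j|g(\phi_j)-g(\phi)|\le\frac1q\cdot\frac1n\sum_j|d_j|\le\frac1q,
\]
and $\phi\,g(\phi)\in[0,1]$.

For (b), we have $|d_j|\le2$, so $|\phi_j|\ge\eta$ and $g(\phi_j)=1/\phi_j$ for every $j$. Since $w_j-\phi_j=\frac n{n-1}d_j$,
\[
Q-1=\frac1{n-1}\sum_j\frac{d_j}{\phi_j}
=\frac1{n-1}\sum_jd_j\Big(\frac1{\phi_j}-\frac1\phi\Big)
=\frac1{(n-1)^2}\sum_j\frac{d_j^2}{\phi\,\phi_j}.
\]
Hence $|Q-1|\le\frac n{(n-1)q}(1-|\phi|^2)$. Finally, $1-|\phi|^2\le2\ln(1/|\phi|)$.
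\end{proof}

The second estimate says that $\phi$ cannot be small too often. It is a form of the classical logarithmic integral inequality, and its weight $\omega^{-2}$ is exactly the one in \eqref{eq:abs}.

\begin{lemma}\label{lem:log}
For every profile, $\displaystyle\int_\R\ln\frac1{|\phi(\omega)|}\,\frac{d\omega}{\omega^2}\le\frac{\pi s}n$.
\end{lemma}

\begin{proof}
If $f\not\equiv0$ is bounded and analytic in the upper half-plane and continuous on its closure, then for every $y>0$,
\[
\ln|f(\ii y)|\le\frac1\pi\int_\R\frac y{\omega^2+y^2}\,\ln|f(\omega)|\,d\omega
\]
\citep[Chapter II, Section 4]{Garnett81}. Take $f(z)=\frac1n\sum_je^{\ii z\theta_j}$. As the valuations are nonnegative, $|f|\le1$ in the upper half-plane. On the real line $|f|=|\phi|$, and by convexity $f(\ii y)\ge e^{-ys/n}$. Therefore
\[
\int_\R\ln\frac1{|\phi(\omega)|}\,\frac{d\omega}{\omega^2+y^2}\le\frac{\pi s}n.
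\]
The integrand is nonnegative, so the claim follows by monotone convergence as $y\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $n\ge100$, we have $\lambda_n\le\kappa_n:=\dfrac2{\ln n-\ln\ln n-2}$.
\end{theorem}

\begin{proof}
Write $\ell=\ln n$ and choose $\eta=\sqrt{\ell/(n-1)}$, so that $q=\ell$. For $n\ge100$ we have $\tau<1$ and $0<\kappa_n\le2$. We claim that at every profile and frequency,
\begin{equation}\label{eq:pointwise}
|1-Q|\le\kappa_n\ln\frac1{|\phi|}.
\end{equation}
When $|\phi|\ge\tau$, this follows from Lemma~\ref{lem:Q}(b), because $\frac{2n}{(n-1)\ell}=\frac2{\ell-\ell/n}\le\kappa_n$. For the other case, set
\[
D=2\ln\frac1\tau=\ln(n-1)-\ln\ell-2\ln\Big(1+\frac2{\sqrt{(n-1)\ell}}\Big).
\]
Then $\ell-\ln\ell-1\le D\le\ell$, and hence
\[
\frac D{1+1/\ell}\ge D\Big(1-\frac1\ell\Big)\ge D-1\ge\frac2{\kappa_n}.
\]
So when $|\phi|<\tau$, Lemma~\ref{lem:Q}(a) gives $|1-Q|\le1+1/\ell\le\kappa_nD/2\le\kappa_n\ln(1/|\phi|)$. This proves \eqref{eq:pointwise}. By Lemma~\ref{lem:log},
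\begin{equation}\label{eq:Delta}
\Delta\le\frac{\kappa_n\,s}{2n}
\end{equation}
at every profile, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

The same approximation defeated every certificate. We can therefore write down a mechanism, whose guarantee can then be checked without Theorem~\ref{thm:compact}.

\begin{corollary}\label{cor:explicit}
Let $n\ge100$, $\eta=\sqrt{\ln n/(n-1)}$ and $c=n-1+\kappa_n/2$. The anonymous charges
\[
h(\theta_{-j})=\frac c{2n}\left(1+\frac n{n-1}\,s_{-j}+\frac1\pi\int_\R\frac{1-\re\big(e^{\ii\omega(s_{-j}-1)}g(\phi_j(\omega))\big)}{\omega^2}\,d\omega\right)
\]
satisfy \eqref{eq:main} on $[0,1]^n$ with $\lambda=\kappa_n$.
\end{corollary}

\begin{proof}
The numerator of the integrand is bounded and even, is smooth near $\omega=0$, and vanishes there. Thus the integral converges absolutely. Let $H$ be the sum of the charges. By \eqref{eq:S}, \eqref{eq:abs} and \eqref{eq:loo},
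\[
H-cS=\frac c{2\pi}\int_\R\frac{\re\big(e^{\ii\omega(s-1)}(1-Q)\big)}{\omega^2}\,d\omega.
\]
Hence $|H-cS|\le c\Delta\le\kappa_nS/2$, using \eqref{eq:Delta} and $c\le n$. This is \eqref{eq:centered}.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

We next show that a single finite projection forces a loss of the same order.

\begin{theorem}\label{thm:lower}
For $n\ge100$, there is a set $X\subseteq[0,2/n]$ with $|X|\le6\ln n+1$ and a nonzero certificate $\mu$ on $X$ such that
\[
2(n-1)\,|\ip\mu S|\ \ge\ \frac{\ip{|\mu|}S}{40\ln n}.
\]
Consequently $\lambda_n\ge\lambda_n(X)\ge1/(40\ln n)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}; here is the idea. The two-valued certificate spreads its mass over about $\sqrt n$ values of the total $s$. Most of that mass is wasted, since $S$ is affine on either side of $s=1$. We would prefer an alternating certificate concentrated within a few grid steps of the threshold, and this requires a band of frequencies of constant width. Give each agent a binomial valuation with $k$ trials. Averaging over one agent then shrinks every frequency in the band by a factor of at least $2^k$. For $k=\Theta(\log n)$, a negligible correction makes these averages exactly zero. The grid step is of order $1/(nk)$, and the resulting loss is of order $1/k$.

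\begin{corollary}\label{cor:false}
For every $n\ge3\cdot10^5$, we have $\lambda_n>\lambda_n(X_0)$. In particular, the bound of \citet{NGDPJ12} is not tight.
\end{corollary}

\begin{proof}
In this range $\sqrt{n-1}>40\ln n$. Apply Proposition~\ref{prop:two} and Theorem~\ref{thm:lower}.
\end{proof}

The conjecture cannot be repaired by choosing a different pair of valuations, or by adding a few more.

\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that $\lambda_n(X)\le Cn^{-1/(4k)}$ whenever $n\ge100$ and $|X|\le k$. Consequently, any $X$ with $\lambda_n(X)\ge\lambda_n/2$ has $\Omega(\log n/\log\log n)$ elements.
\end{theorem}

The proof, in Appendix~\ref{app:small}, uses the fact that $\phi$ is now an exponential sum with at most $k$ terms. Such a sum is small on far fewer frequencies than Lemma~\ref{lem:log} allows.

\subsection{Net Valuations}\label{sec:net}

In the classical form of the problem \citep{GL79}, each agent has a net valuation for the project, which we take to be $v_j\in[-1,1]$. The first-best welfare is $W(v)=(\sum_jv_j)_+$, and a Groves mechanism with total charge $H$ has surplus $H-(n-1)W$. As $W$ can vanish, we measure imbalance in absolute terms:
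\[
I_n=\inf_H\ \sup_{v\in[-1,1]^n}\big|H(v)-(n-1)W(v)\big|,
\]
where $H$ ranges over leave-one-out sums.

\begin{corollary}
For $n\ge100$, we have $\dfrac n{80\ln n}\le I_n\le\kappa_nn$.
\end{corollary}

\begin{proof}
Substitute $\theta_j=(1+v_j)/n\in[0,2/n]$, so that $W=n(S-1)$ and $s\le2$. With $H$ and $c$ as in the proof of Corollary~\ref{cor:explicit}, we have $|H/c-S|\le\Delta\le\kappa_n/n$. The leave-one-out sum $n(n-1)(H/c-1)$ is therefore within $(n-1)\kappa_n$ of $(n-1)W$.

Conversely, let $\mu$ be the certificate of Theorem~\ref{thm:lower}. For any leave-one-out sum $H$,
\[
|\ip\mu{H-(n-1)W}|=n(n-1)\,|\ip\mu S|\ge\frac n{80\ln n}\,\ip{|\mu|}1,
\]
since $S\ge1$. Some profile in the support of $\mu$ thus has imbalance at least $n/(80\ln n)$.
\end{proof}

\section{Conclusion}

We showed that the optimal worst-case loss of VCG redistribution for a public project is determined by finite projections and has order $1/\log n$. Full efficiency is approached as the population grows, but far more slowly than had been conjectured. Several questions remain. We do not know whether $\lambda_n\ln n$ converges; its limit points lie in $[1/40,2]$. Nor do we know the least $n$ for which two valuations fail to determine the optimum. It would also be interesting to treat decisions among three or more alternatives, where welfare is no longer a function of a single sum, and to understand the effect of participation constraints.

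\appendix

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $k$ be the largest even integer not exceeding $6\ln n$, and set $N=nk$ and $T=N/2$. As $n\ge100$, we have $N\ge2600$ and $2^k\ge n^4/4$. Take
\[
X=\{0,1/T,\dots,k/T\}\subseteq[0,2/n].
\]
Let $x_1,\dots,x_n$ be independent $\mathrm{Binomial}(k,1/2)$ variables with joint mass function $P$, and identify $x$ with the profile $\theta=x/T$. Put $t=\sum_jx_j-T$, so that $S=1+t_+/T\le2$. The integer variable $t$ is symmetric with variance $N/4$, which gives $\E\,t_+\le\sqrt N/4$. Its largest point probability is
\[
p=\Pr(t=0)=2^{-N}\binom N{N/2}\ge\frac1{\sqrt{2N}}.
\]

\paragraph{The certificate.}
For $u\in[0,2\pi]$, let
\[
K(u)=\frac1{2\pi}\Big(1-\frac{|u-\pi|}{\pi/3}\Big)_+,\qquad
b(u)=\E\,e^{\ii ux_1}=\Big(\frac{1+e^{\ii u}}2\Big)^k.
\]
Then $\int K=1/6$. On the support of $K$ we have $|\cos(u/2)|\le1/2$, and hence $|b(u)|\le2^{-k}$. Define
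\[
F(x)=\int_0^{2\pi}K(u)\,e^{-\ii uT}\prod_{j=1}^n\big(e^{\ii ux_j}-b(u)\big)\,du,
\qquad\mu(x)=P(x)F(x).
\]
The substitution $u\mapsto2\pi-u$ conjugates the integrand, so $F$ is real. The $j$th factor has mean zero over $x_j$, so $\mu$ is a certificate on $X$.

Dropping the terms $b(u)$ leaves a function of $t$ alone:
\[
F_0(t)=\int_0^{2\pi}K(u)e^{\ii ut}\,du=\frac{(-1)^t}6\left(\frac{\sin(\pi t/6)}{\pi t/6}\right)^2,
\qquad F_0(0)=\frac16.
\]
Expanding the product shows that at every $x$,
\[
|F-F_0|\le\frac{(1+2^{-k})^n-1}6\le\frac{n2^{-k}}3\le\epsilon,\qquad\text{where }\epsilon=\frac4{3n^3}.
\]
This error is small compared with $p$:
\begin{equation}\label{eq:eps}
\frac{\epsilon\sqrt N}p\le\sqrt2\,\epsilon N\le\frac{8\sqrt2\,\ln n}{n^2}\le\frac1{190}.
\end{equation}

\paragraph{The mass of $\mu$.}
The numbers $F_0(t)$ are the Fourier coefficients of the continuous function $2\pi K$, and they are absolutely summable. Evaluating the Fourier series at $u=\pi$ gives
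\[
\sum_{t\in\mathbb Z}|F_0(t)|=\sum_{t\in\mathbb Z}(-1)^tF_0(t)=2\pi K(\pi)=1.
\]
Thus $\E|F_0|\le p$. Also, $t|F_0(t)|\le6/(\pi^2t)\le1$ for $t\ge1$, so $\E[t_+|F_0|]\le1/2$. Using \eqref{eq:eps} and $N\ge2600$,
\begin{equation}\label{eq:mass}
\ip{|\mu|}S=\E\big[|F|\,S\big]\le p+\frac1N+2\epsilon
\le p\left(1+\sqrt{\frac2N}+\frac1{95\sqrt N}\right)\le1.03\,p.
\end{equation}

\paragraph{The correlation of $\mu$ with $S$.}
Both $F_0$ and the distribution of $t$ are symmetric, and $\E\,e^{\ii at}=\cos^N(a/2)$. Therefore
\[
\Psi(v):=\E\big[F_0(t)\cos vt\big]=\E\big[F_0(t)e^{-\ii vt}\big]=\int_0^{2\pi}K(u)\cos^N\Big(\frac{u-v}2\Big)\,du.
\]
The average of $\Psi$ over $[0,2\pi]$ is $pF_0(0)=p/6$, while $\Psi(0)\le2^{-N}/6$.

We claim that $\Psi(v)\ge\Psi(0)$ for every $v$. View both factors of the integrand as functions of $u$ on the circle. They are nonnegative, since $N$ is even. The superlevel sets of the first are arcs centered at $\pi$, and those of the second are arcs centered at $v$. Two arcs of given lengths overlap least when their centers are antipodal, that is, when $v=0$. Integrating over both levels proves the claim.

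For integers $t$, Fej\'er's identity states that $|t|=\frac1{2\pi}\int_0^{2\pi}\frac{1-\cos vt}{1-\cos v}\,dv$. By the claim and the bound $1-\cos v\le2$,
\[
-\E\big[|t|F_0\big]=\frac1{2\pi}\int_0^{2\pi}\frac{\Psi(v)-\Psi(0)}{1-\cos v}\,dv
\ge\frac12\Big(\frac p6-\Psi(0)\Big)\ge\frac{p-2^{-N}}{12}.
\]
By symmetry, $\E[t_+F_0]=\frac12\E[|t|F_0]$. Using \eqref{eq:eps} and $2^{-N}\le p/1000$, we obtain
\[
-\E[t_+F]\ge\frac{p-2^{-N}}{24}-\frac{\epsilon\sqrt N}4\ge p\Big(\frac{0.999}{24}-\frac1{760}\Big)\ge\frac p{25}.
\]
As $\E F=0$, it follows that $|\ip\mu S|=|\E[t_+F]|/T\ge p/(25T)$. In particular $\mu\ne0$. Combining this with \eqref{eq:mass},
\[
\frac{2(n-1)|\ip\mu S|}{\ip{|\mu|}S}\ge\frac{4(n-1)}{25.75\,nk}\ge\frac{3.96}{154.5\ln n}\ge\frac1{40\ln n}.
\]
The bound on $\lambda_n(X)$ now follows from Corollary~\ref{cor:formula}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

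We use the Tur\'an--Nazarov inequality \citep{Nazarov93}. It states that there is an absolute constant $A\ge1$ with the following property. If $f(\omega)=\sum_{l=1}^kc_le^{\ii a_l\omega}$ with $c_l\in\mathbb C$ and $a_l\in\R$, and $E$ is a subset of positive Lebesgue measure $|E|$ of a bounded interval $J$, then
\[
\sup_J|f|\le\Big(\frac{A|J|}{|E|}\Big)^{k-1}\sup_E|f|.
\]

\begin{proof}
We may assume $k\ge2$, as a single valuation admits loss $0$. Use the construction of Section~\ref{sec:upper} with $\eta=(n-1)^{-1/4}$. Then $q=\sqrt{n-1}$, and for $n\ge100$ we have $\tau<1/2$ and $\tau\le2n^{-1/4}$.

Fix $\theta\in X^n$ and put $m=s/n$. If $m=0$ then $Q\equiv1$ and $\Delta=0$, so suppose $m>0$. Let $B=\{\omega:|\phi(\omega)|<\tau\}$. Since $|1-\phi(\omega)|\le m|\omega|$, the set $B$ contains no $\omega$ with $|\omega|\le1/(2m)$. Since $\phi$ has at most $k$ distinct exponents and $\phi(0)=1$, the Tur\'an--Nazarov inequality gives
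\[
\big|B\cap[-R,R]\big|\le2AR\,\tau^{1/(k-1)}\le2AR\,\tau^{1/k}\qquad\text{for all }R>0.
\]
Summing over the shells $2^{l-1}/m<|\omega|\le2^l/m$ for $l\ge0$,
\[
\int_B\frac{d\omega}{\omega^2}\le\sum_{l\ge0}\frac{2A\,2^l\tau^{1/k}}m\cdot\frac{4m^2}{4^l}=16Am\,\tau^{1/k}.
\]
By Lemma~\ref{lem:Q}, we have $|1-Q|\le2$ on $B$ and $|1-Q|\le\frac4q\ln(1/|\phi|)$ outside $B$. Together with Lemma~\ref{lem:log}, this yields
\[
\Delta\le\frac1{2\pi}\Big(32Am\,\tau^{1/k}+\frac{4\pi m}q\Big)\le Cn^{-1/(4k)}\cdot\frac s{2n}
\]
for an absolute constant $C$. If $Cn^{-1/(4k)}\le2$, the stated bound follows from Lemma~\ref{lem:reduce}. Otherwise it follows from $\lambda_n(X)\le\lambda_n\le\kappa_n\le2$.

Finally, suppose $|X|=k$ and $\lambda_n(X)\ge\lambda_n/2$. Theorem~\ref{thm:lower} then gives $n^{1/(4k)}\le80C\ln n$, and so $k=\Omega(\log n/\log\log n)$.
\end{proof}

\end{document}
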